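# Random Order versus Adaptive Adversaries: A Polynomial Characterization of Memory in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The random order model was brought into online optimization in the hope of avoiding the large memory requirements of adversarial learning. We determine, up to polynomials, what this relaxation can gain for every full-information problem with $N$ actions and a known finite class of losses in $[0,1]$. The goal is average regret $\varepsilon$. Only the bits carried between rounds are counted, and computation is unrestricted.

We introduce a parameter of the loss class, the *barycenter dimension*. Up to factors $\mathrm{poly}(\log N,1/\varepsilon)$ and constant-factor changes in $\varepsilon$, it is polynomially equivalent to each of the following: the product of memory and horizon needed in random order; the same product for i.i.d. or oblivious adversarial data; the memory alone needed against an adaptive adversary, however long the horizon; and the communication needed to estimate the offline optimum.

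We also give a sharper direct conversion. For fixed $\varepsilon$, a learner that succeeds in random order with $S$ bits and $n$ rounds yields a learner with $O(n(S+\log n)\log N)$ bits and average regret $5\varepsilon$ against an adversary who sees its entire state. Against this adversary the bound is tight up to polylogarithmic factors in $nS$.

## 1. Introduction

Online learning is the standard framework for making sequential decisions without statistical assumptions. With $N$ actions and bounded losses, exponential weights attains average regret $\varepsilon$ after $O(\log N/\varepsilon^2)$ rounds, whatever the adversary does (Freund & Schapire, 1997). It does so by keeping a weight for every action. When actions are discretized vectors in $\mathbb R^d$, their number is exponential in $d$, and one would like memory comparable to the $\log N$ bits that describe a single action.

Garber et al. (2020) pointed out that the best adversarial algorithms then available for regression and PCA used quadratic memory, while the stochastic and offline versions needed only linear memory. They proposed letting the adversary choose the losses but presenting them in random order, and obtained linear-memory algorithms for well-conditioned data. Sherman et al. (2021) sharpened their rates, and Bernasconi et al. (2025) gave a template for transferring i.i.d. regret bounds to random order. The question behind the model remains: *how much memory can random order save, and on which problems?*

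This question has been studied one problem at a time. For $N$ experts and fixed accuracy, the product of memory and horizon is $\tilde\Theta(N)$ for i.i.d., random-order and oblivious data (Srinivas et al., 2022; Peng & Zhang, 2023; Peng & Rubinstein, 2023). Against an adaptive adversary, about $\sqrt N$ bits are necessary and sufficient, and $\Omega(N)$ bits are necessary if the adversary sees the learner's mixed strategy (Peng & Rubinstein, 2023). For PCA, linear memory was recently shown to suffice against oblivious adversaries (arXiv:2612.21107). General results for i.i.d. classification relate memory to statistical queries (Steinhardt et al., 2016; Gonen et al., 2020). We know of no earlier characterization that covers all loss classes and relates these adversaries.

Our main contribution is such a characterization. It has three consequences, each up to polynomial factors that include $\log N$ and $1/\varepsilon$.

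- A problem that can be learned quickly and with little memory in random order can be learned in the same way against a fully adaptive adversary.
- Against an adaptive adversary, a longer horizon cannot substitute for memory. If a small learner succeeds at some horizon, then another succeeds quickly, using deterministic updates.
- Any offline algorithm that minimizes sums of losses with few function evaluations yields a small-memory online learner.

A direct conversion also explains the linear-versus-quadratic pattern. If actions have $\tilde O(d)$ bits, and $\tilde O(d)$ bits and $\mathrm{polylog}(d)$ rounds suffice in random order, then $\tilde O(d^2)$ bits suffice against an adversary who sees the learner's state. Some such problems require $\Omega(d^2)$ bits against that adversary.

The results have limits. They concern stored information and say nothing about running time. The hypotheses must hold for all data from the loss class, so promises about the whole sequence, such as an eigengap, are not covered. The polynomial slack in $1/\varepsilon$ does not distinguish logarithmic from square-root regret. We also do not determine whether the quadratic overhead is necessary against oblivious adversaries.

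The main new tool is a substitute for subgradients that exists for arbitrary losses (Lemma 3.4). Its proof uses a martingale decomposition in the spirit of Cover (1965). The dimension is a relative of one-sided approximants (Bukh & Nivasch, 2017) and of the parameters used for distributed classification by Kane et al. (2019) and Braverman et al. (2021). The information bounds follow the direct-sum method of Bar-Yossef et al. (2004) and Braverman et al. (2016). The adaptive lower bound borrows from Peng & Rubinstein (2023) the idea of planting good actions and withdrawing those that the learner exploits, and its analysis resembles presampling (Unruh, 2007). The direct conversion uses exploration by optimization (Lattimore & György, 2021; Foster et al., 2022).

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$, and $\Delta(X)$ for the distributions on a finite set $X$. The symbol $\log$ denotes the binary logarithm. Divergence $\mathrm{KL}$ and mutual information $I$ are measured in nats. Total variation distance is $\mathrm{TV}$, and $D^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$ is the squared Hellinger distance. Throughout, $\varepsilon\in(0,1)$ and
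$$\Lambda=2+\ln(1/\varepsilon).$$

**Fact 2.1.** *We have $\mathrm{TV}(P,Q)^2\le \mathrm{KL}(P\|Q)/2$ and $D^2(P,Q)\le \mathrm{KL}(Q\|P)/2$. If $X_1,\dots,X_K$ are independent and $O$ takes at most $2^S$ values, then $\sum_i I(X_i;O)\le S$.*

**Fact 2.2** (McDiarmid, 1989). *Let $G$ be a function of $K$ independent variables that changes by at most $1/K$ when one variable changes. Then $\mathbb E e^{\lambda(G-\mathbb EG)}\le e^{\lambda^2/(8K)}$ for all real $\lambda$. Consequently, $M$ such functions satisfy*
$$\mathbb E\min_jG_j\ge\min_j\mathbb EG_j-\sqrt{\ln M/(2K)}.$$

**Fact 2.3** (Rio, 2009). *For $\sigma\ge2$, martingale differences $Y_j$ satisfy $\|\sum_jY_j\|_{L^\sigma}^2\le(\sigma-1)\sum_j\|Y_j\|_{L^\sigma}^2$.*

## 3. Bounded-Memory Model

**Online learning.** A problem consists of a set $\mathcal H$ of $N\ge2$ actions and a nonempty finite class $\mathcal F\subset[0,1]^{\mathcal H}$ of losses, both known to the learner. The size of $\mathcal F$ appears in none of our bounds. For $q\in\Delta(\mathcal H)$ and $\mu\in\Delta(\mathcal F)$, write $f(q)=\mathbb E_{h\sim q}f(h)$ and $\mu(q)=\mathbb E_{f\sim\mu}f(q)$.

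On round $t$ the learner plays $a_t\in\mathcal H$ and then observes $f_t\in\mathcal F$ in full. Its regret is
$$\mathrm{regret}_T=\mathbb E\Big[\sum_{t=1}^Tf_t(a_t)-\min_{h\in\mathcal H}\sum_{t=1}^Tf_t(h)\Big].$$

**Definition 3.1** ($S$-bit learner). *For $S\ge1$, an $S$-bit learner has a state $s_t\in\{0,1\}^S$, where $s_1$ may be random. It draws $a_t$ from a distribution $q_t(s_t)$, and draws $s_{t+1}$ from a distribution determined by $(t,s_t,a_t,f_t)$. Fresh random bits are free, but bits kept for later rounds are part of the state.*

**Definition 3.2** (adversaries). *An* i.i.d. *adversary samples the losses from some $\mu\in\Delta(\mathcal F)$. A* random-order *adversary chooses $T$ losses, which are permuted uniformly. An* oblivious *adversary fixes the sequence in advance. An* adaptive *adversary chooses $f_t$ knowing $a_1,\dots,a_{t-1}$. A* state-aware *adversary also knows $s_1,\dots,s_t$.*

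A regret bound against any adversary in this list also holds against the earlier ones.

### 3.1. The Barycenter Dimension

The barycenter of a distribution is at least as good as the distribution itself for every convex loss. The next definition asks for a strategy that is nearly as good as a small *sample* from the distribution, for all losses at once.

**Definition 3.3** (barycenter dimension). *For $K\ge1$ let*
$$\beta_K=\sup_{p\in\Delta(\mathcal H)}\ \min_{q\in\Delta(\mathcal H)}\ \mathbb E_{x\sim p^K}\ \max_{f\in\mathcal F}\Big[f(q)-\frac1K\sum_{i=1}^Kf(x_i)\Big].$$
*The barycenter dimension at scale $\alpha>0$ is $K_\alpha=\min\{K:\beta_K\le\alpha\}$.*

Taking $q=p$ gives $\beta_K\le\sqrt{N/K}$, so the dimension is finite. Three examples illustrate it.

- *Convex losses.* Let $\mathcal H$ be a $\delta$-net of a convex set of Euclidean diameter one, on which the losses are convex and 1-Lipschitz. The net point closest to the mean of $p$ gives $\beta_K\le\delta+1/\sqrt K$.
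- *PCA.* Let actions be unit vectors and $f(h)=1-h^\top Mh$, where $0\preceq M\preceq I$ and $\|M\|_F\le c$. Taking $q=p$ gives $\beta_K\le c/\sqrt K$.
- *Experts.* Let $\mathcal F=\{0,1\}^{\mathcal H}$. Uniform $p$ and the loss that vanishes exactly on the sample give $\beta_K\ge1-K/N$.

**Main Results.** Table 1 summarizes the bounds.

*Table 1.* Resources needed for average regret, or offline error, at most $\varepsilon$.

| Model | Resource | Lower bound | Upper bound |
|---|---|---|---|
| I.i.d., random order, oblivious | memory × horizon | $\varepsilon^2(K_{3\varepsilon}-1)/\Lambda$ | $O(K_{\varepsilon/2}\log^3N/\varepsilon^4)$ |
| Adaptive | memory | $\Omega(\varepsilon K_{9\varepsilon}^{1/15})-O(\Lambda)$ | $O(K_{\varepsilon/2}\log^2N/\varepsilon^2)$ |
| State-aware | memory | $\varepsilon^2(K_{2\varepsilon}-1)$ | $O(K_{\varepsilon/2}\log^2N/\varepsilon^2)$ |
| Offline | communication | $\varepsilon^2(K_{5\varepsilon}-1)/\Lambda$ | $O(K_{\varepsilon/3}\log^3N/\varepsilon^4)$ |

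The upper bounds rest on the following lemma. It gives every loss an approximate subgradient that is named by fewer than $K_\varepsilon$ actions.

**Lemma 3.4** (short certificates). *For every $p\in\Delta(\mathcal H)$ there are a strategy $q^p\in\Delta(\mathcal H)$ and functions $g^p_y:\mathcal H\to\mathbb R$, indexed by tuples $y$ of fewer than $K_\varepsilon$ actions, with the following properties. Each $g_y^p$ has mean zero under $p$ and takes values in an interval of length one. For every $f\in\mathcal F$, some tuple $y$ satisfies*
$$f(q^p)-f(h)\le\varepsilon+g^p_y(h)\qquad\text{for all }h\in\mathcal H.\tag{1}$$

> **Algorithm 1** Exponential weights on certificates
>
> Set $L=\lceil\ln N/\varepsilon^2\rceil$. Keep a list of tuples, initially empty, and clear it every $L$ rounds. On round $t$:
>
> 1. Start with $p$ uniform. For each stored tuple $y$ in order, replace $p$ by the distribution proportional to $p(h)\exp(4\varepsilon g_y^p(h))$.
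> 2. Play $a_t\sim q^p$ and observe $f_t$.
> 3. Append the first tuple $y$, in a fixed order, that satisfies (1) for $p$ and $f_t$.

**Theorem 3.5.** *Algorithm 1 has deterministic updates and uses $O(K_\varepsilon\log^2N/\varepsilon^2)$ bits. For every $T\ge L$, it guarantees $\mathrm{regret}_T\le2\varepsilon T$ against every state-aware adversary.*

The next theorem shows that the dimension is an obstacle even for the weakest adversaries.

**Theorem 3.6.** *If an $S$-bit learner guarantees $\mathrm{regret}_n\le\varepsilon n$ against all random-order adversaries, or merely against all i.i.d. adversaries, then*
$$K_{3\varepsilon}\le1+\Lambda nS/\varepsilon^2.$$

For adaptive adversaries the horizon disappears from the bound.

**Theorem 3.7.** *Suppose an $S$-bit learner guarantees $\mathrm{regret}_T\le\varepsilon T$ for some $T\ge1$.*

*(a) If the guarantee holds against all state-aware adversaries, then $K_{2\varepsilon}\le1+S/\varepsilon^2$.*

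*(b) If it holds against all adaptive adversaries, then $K_{9\varepsilon}\le2^{14}r^{15}$, where $r=\big\lceil(S+1+\lceil\log(1/\varepsilon)\rceil)/\varepsilon\big\rceil$.*

We have not optimized the exponent in (b). The experts algorithm of Peng & Rubinstein (2023) shows that it cannot be below two.

For the offline problem, let each of $k=\lceil\ln N/\varepsilon^2\rceil$ players hold a loss $f_j\in\mathcal F$. They communicate on a blackboard, with public and private randomness and any number of rounds. The transcript and public randomness determine an estimate in $[0,1]$ of $\min_h\frac1k\sum_jf_j(h)$. Let $C(\varepsilon)$ be the least worst-case number of bits that gives expected absolute error at most $\varepsilon$ on every input.

**Theorem 3.8.** *We have $K_{5\varepsilon}\le1+\Lambda C(\varepsilon)/\varepsilon^2$ and $C(\varepsilon)=O(K_{\varepsilon/3}\log^3N/\varepsilon^4)$. A deterministic protocol attains the upper bound.*

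Together these theorems give the characterization.

**Corollary 3.9.** *Let $X(\varepsilon)$ be any one of the following:*

1. *the least product of memory and horizon that gives average regret at most $\varepsilon$, for any one of the five adversaries;*
2. *the least memory that gives average regret at most $\varepsilon$ at some horizon, for the adaptive or the state-aware adversary;*
3. *the communication $C(\varepsilon)$.*

*Then, with polynomials that do not depend on the problem,*
$$K_{9\varepsilon}\le\mathrm{poly}(X(\varepsilon),1/\varepsilon),\qquad X(\varepsilon)\le K_{\varepsilon/3}\cdot\mathrm{poly}(\log N,1/\varepsilon).$$

For an application, suppose losses take $b$-bit values and a deterministic algorithm minimizes any sum of $k$ losses using $Q$ evaluations. The players can simulate it with $O(Qkb)$ bits. Hence some learner with $\mathrm{poly}(Q,b,\log N,1/\varepsilon)$ bits has average regret $10\varepsilon$ against state-aware adversaries. For instance, submodular losses over the odd-cardinality subsets of $[d]$ can be minimized offline with polynomially many evaluations (Goemans & Ramakrishnan, 1995). They can therefore be learned online with $\mathrm{poly}(d,b,1/\varepsilon)$ bits.

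### 3.2. From Random Order to State-Aware Adversaries

Combining Theorems 3.5 and 3.6 converts a random-order learner into a state-aware one with memory of order $nS\log^2N$. A direct argument saves a factor of $\log N$, which is of order $d$ for discretized vectors in $\mathbb R^d$.

**Theorem 3.10.** *Suppose an $S$-bit learner guarantees $\mathrm{regret}_n\le\varepsilon n$ against all random-order adversaries, or merely against all i.i.d. adversaries. Then there is a learner with*
$$O\big(\Lambda\,n(S+\log n)\log N/\varepsilon^2\big)$$
*bits that guarantees $\mathrm{regret}_T\le5\varepsilon T$ against every state-aware adversary, for all $T\ge\lceil 2\Lambda n\ln N/\varepsilon^2\rceil$.*

The three factors $n$, $S$ and $\log N$ are needed simultaneously.

**Theorem 3.11.** *Fix $\varepsilon$, and let $32\le d\le m\le2^d$ with $m$ divisible by four. There is a problem with $N=m2^d$ actions such that:*

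1. *in random order, average regret $\varepsilon$ is attainable with $S=O_\varepsilon(d\log m)$ bits at a horizon $n=O_\varepsilon((m/d)\log m)$;*
2. *for every $T$, every learner with at most $md/32$ bits has regret at least $3T/16$ against some state-aware adversary.*

On this problem Theorem 3.10 gives $O_\varepsilon(md\log^2m)$ bits. Taking $m=d$ gives the gap between nearly linear and quadratic memory described in the introduction.

## 4. Proofs: Main Ideas and Techniques

This section outlines the arguments. Complete proofs are in Appendix A.

### 4.1. Proof Sketch for the upper bounds

For Lemma 3.4, reveal the sample in Definition 3.3 one action at a time. The candidate certificates are the increments of the resulting Doob martingale. If none of them certified $f$, we could choose the actions one by one so that $f$ beats every increment. The resulting tuple would give $f$ a value above the maximum over $\mathcal F$, which is impossible. Algorithm 1 then stores certificates instead of losses.

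For Theorem 3.10, we use the random-order learner as a measuring device: place it in a chosen state, feed it the current loss, and record its next state. Whenever knowing the best action would help, one of these measurements carries information about that action. A minimax argument turns this into a weight update, and the weights can be recomputed from the recorded measurements.

### 4.2. Proof Sketch for the lower bounds

When the dimension is large, a random tuple of actions can be paired with a loss that favors its members, although no fixed action is favored on average. Keeping one coordinate fixed while resampling the others plants a good action. An $S$-bit state gains only about $S/K$ information per round about that coordinate, which gives Theorem 3.6.

For Theorem 3.7(b), the horizon may be long enough for the learner to find any planted action. The adversary therefore plants more actions than the learner can remember, and temporarily withdraws one whenever it lowers the learner's loss. The learner may exploit many planted actions jointly without playing any of them. We control these joint effects by mixed differences and show that only about $S$ withdrawals occur per epoch.

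## A. Analysis

### A.1. Proofs of Lemma 3.4 and Theorem 3.5

*Proof of Lemma 3.4.* Put $K=K_\varepsilon$, and let $q^p$ attain the minimum in Definition 3.3. Define
$$F(x)=\max_{f\in\mathcal F}\sum_{i=1}^K\big[f(q^p)-f(x_i)\big].$$
Then $\mathbb EF\le K\varepsilon$, and changing one coordinate changes $F$ by at most one.

For a tuple $y$ of length at most $K$, let $\bar F(y)$ be the expectation of $F$ when $y$ is completed by independent samples from $p$. For $|y|<K$ set
$$g_y^p(h)=\bar F(y,h)-\bar F(y).$$
This function has mean zero under $p$, and any two of its values differ by at most one.

Suppose no tuple satisfies (1) for some $f$. Starting from the empty tuple, we can then choose $x_1,\dots,x_K$ successively so that
$$f(q^p)-f(x_i)>\varepsilon+g^p_{(x_1,\dots,x_{i-1})}(x_i).$$
Summing over $i$ gives $F(x)>K\varepsilon+F(x)-\mathbb EF\ge F(x)$, a contradiction. ∎

*Proof of Theorem 3.5.* The list contains at most $L$ tuples, each encoded in $K_\varepsilon\lceil\log(N+1)\rceil$ bits. This gives the memory bound.

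Consider a block of $L'\le L$ rounds, with weights $p_t$ and certificate functions $g_t$. By Hoeffding's lemma, each normalizing constant $\mathbb E_{p_t}e^{4\varepsilon g_t}$ is at most $e^{2\varepsilon^2}$. Thus for every $h$,
$$1\ge p_{L'+1}(h)\ge\frac1N\exp\Big(4\varepsilon\sum_tg_t(h)-2\varepsilon^2L'\Big).$$
Together with (1), this gives
$$\sum_t\big[f_t(q^{p_t})-f_t(h)\big]\le\frac32\varepsilon L'+\frac{\ln N}{4\varepsilon}\le\frac32\varepsilon L'+\frac{\varepsilon L}4\tag{2}$$
for every sequence of losses. There are at most $2T/L$ blocks, so the total is at most $2\varepsilon T$. Finally, $\mathbb Ef_t(a_t)=\mathbb Ef_t(q^{p_t})$, since $f_t$ is chosen without seeing $a_t$. ∎

### A.2. Three auxiliary lemmas

The first lemma gives the dual form of the dimension.

**Lemma A.1.** *If $1\le K<K_\alpha$, there are $p\in\Delta(\mathcal H)$ and a joint law of $x\sim p^K$ and $f\in\mathcal F$ such that, with $v=\min_a\mathbb Ef(a)$,*
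$$\frac1K\sum_i\mathbb Ef(x_i)<v-\alpha.$$

*Proof.* Since $\beta_K>\alpha$, the minimum over $q$ in Definition 3.3 exceeds $\alpha$ for some $p$. The expected maximum over $f$ equals the maximum over randomized maps $x\mapsto f$. The objective is affine in this map and in $q$, so the minimax theorem exchanges the minimum and the maximum. ∎

The second is a standard comparison of divergences (cf. Birgé & Massart, 1998).

**Lemma A.2.** $\mathrm{KL}\big(P\,\|\,\varepsilon P+(1-\varepsilon)Q\big)\le2\Lambda D^2(P,Q)$.

*Proof.* Put $Q'=\varepsilon P+(1-\varepsilon)Q$. Where $P>0$, let $z=\sqrt{Q'/P}\ge\sqrt\varepsilon$. We have
$$z^2-1-2\ln z=(1-z)^2+2(z-1-\ln z).$$
For $z\ge1$, we have $z-1-\ln z\le(1-z)^2/2$. For $z<1$, comparing power series in $1-z$ gives $z-1-\ln z\le(1-z)^2(1/2-\ln z)$. In both cases the displayed expression is at most $\Lambda(1-z)^2$.

Multiply by $P$, sum, and add the mass of $Q'$ outside the support of $P$. This gives $\mathrm{KL}(P\|Q')\le2\Lambda D^2(P,Q')$. By convexity, $D^2(P,Q')\le D^2(P,Q)$. ∎

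For the third lemma, fix an $S$-bit learner with $\mathrm{regret}_n\le\varepsilon n$ against all i.i.d. adversaries. A *probe* is a pair $u=(t,s)\in[n]\times\{0,1\}^S$. Its *answer* on loss $f$ is the next state of this learner, when it starts round $t$ in state $s$ and receives $f$. Let $M_u\mu$ be the law of the answer when $f\sim\mu$.

**Lemma A.3.** *Let $(\theta,f)$ have any joint law with finite support, and let $h(\theta)$ be an action. Let $\bar\mu$ be the law of $f$ and $\mu_\theta$ its conditional law given $\theta$. Then*
$$\min_a\bar\mu(a)-\mathbb Ef(h(\theta))\le2\varepsilon+\sqrt{\Lambda nD_*},\qquad D_*=\max_u\mathbb E_\theta D^2(M_u\bar\mu,M_u\mu_\theta).$$

*Proof.* Put $\mu'_\theta=\varepsilon\bar\mu+(1-\varepsilon)\mu_\theta$. Let $P_0$ and $P_\theta$ be the laws of $(s_1,\dots,s_n)$ on i.i.d. losses from $\bar\mu$ and from $\mu'_\theta$. Consider the $[0,1]$-valued function
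$$\psi_\theta=\frac1n\sum_t\mu'_\theta(q_t(s_t)).$$
Since $\mathbb E_\theta\mu'_\theta=\bar\mu$, we have $\mathbb E_\theta\mathbb E_{P_0}\psi_\theta\ge\min_a\bar\mu(a)$. The regret guarantee gives
$$\mathbb E_\theta\mathbb E_{P_\theta}\psi_\theta\le\mathbb E_\theta\mu'_\theta(h(\theta))+\varepsilon\le\mathbb Ef(h(\theta))+2\varepsilon.$$
The left side of the lemma is therefore at most $2\varepsilon+\mathbb E_\theta\mathrm{TV}(P_0,P_\theta)$.

The law $P_0$ does not depend on $\theta$. The chain rule and Lemma A.2 give
$$\mathbb E_\theta\mathrm{KL}(P_0\|P_\theta)=\sum_{t<n}\mathbb E_{P_0}\mathbb E_\theta\,\mathrm{KL}\big(M_{(t,s_t)}\bar\mu\,\|\,M_{(t,s_t)}\mu'_\theta\big)\le2\Lambda nD_*.$$
Fact 2.1 and Jensen's inequality finish the proof. ∎

### A.3. Proof of Theorem 3.6

We may assume $K=K_{3\varepsilon}-1\ge1$. Take $(x,f)$ from Lemma A.1 with $\alpha=3\varepsilon$. Draw $i$ uniformly from $[K]$, independently of $(x,f)$, and set $\theta=(i,x_i)$ and $h(\theta)=x_i$.

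If $O$ is the answer of a probe $u$ on $f$, Fact 2.1 gives
$$\mathbb E_\theta D^2(M_u\bar\mu,M_u\mu_\theta)\le\frac12I(\theta;O)=\frac1{2K}\sum_iI(x_i;O)\le\frac S{2K}.$$
Lemma A.3 now implies $3\varepsilon<2\varepsilon+\sqrt{\Lambda nS/(2K)}$. Rearranging proves the theorem. ∎

### A.4. Proof of Theorem 3.7(a)

We may assume $K=K_{2\varepsilon}-1\ge1$. Define
$$G_q(x)=\max_{f\in\mathcal F}\Big[f(q)-\frac1K\sum_if(x_i)\Big].$$
There is a $p$ with $\mathbb E_{x\sim p^K}G_q(x)>2\varepsilon$ for every $q$.

The adversary draws $x\sim p^K$ once. On round $t$ it chooses a loss attaining $G_{q_t(s_t)}(x)$. The best action in hindsight is at least as good as the average of the $x_i$. By Fact 2.2,
$$\varepsilon T\ge\mathrm{regret}_T\ge\sum_t\mathbb E\min_{s\in\{0,1\}^S}G_{q_t(s)}(x)>T\Big(2\varepsilon-\sqrt{S/(2K)}\Big).$$
Hence $K<S/\varepsilon^2$. ∎

### A.5. Proof of Theorem 3.7(b)

Set
$$\sigma=S+1,\qquad m=\sigma+\lceil\log(1/\varepsilon)\rceil,\qquad r=\lceil m/\varepsilon\rceil,$$
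$$\tau=\frac{\varepsilon}{2r^2},\qquad B=2^{14}r^{14},\qquad K=rB.$$
If $T<r$, Theorem 3.6 gives $K_{9\varepsilon}\le1+\Lambda rS/\varepsilon^2\le1+r^4$, which suffices. Assume then that $T\ge r$, and suppose for a contradiction that $K<K_{9\varepsilon}$. Take $p$, $v$ and the randomized map $x\mapsto f$ from Lemma A.1 with $\alpha=9\varepsilon$.

**Planting.** Split $[K]$ into $r$ groups of size $B$. Independently for each group $b\in[r]$, draw $\theta_b=(j_b,h_b)$, where $j_b$ is a uniform position in the group and $h_b\sim p$ is independent of it.

For $W\subseteq[r]$, let $\mu_W$ be the law of $f$ when $x_{j_b}=h_b$ for $b\in W$ and all other coordinates are drawn independently from $p$. This law depends only on $\theta_W$. In particular, $\mu_\emptyset(a)\ge v$ for every action $a$.

A *channel* $M$ is a randomized map from $\mathcal F$ to $\{0,1\}^\sigma$. Write $M\mu_W$ for its output law when $f\sim\mu_W$. For disjoint $A,W\subseteq[r]$, define the mixed difference
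$$\partial_A(M,W)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}M\mu_{W\cup A'}.$$
Call a nonempty $A$ *heavy for $(M,W)$* if $\|\partial_A(M,W)\|_1>\tau^{|A|}$.

For $V$ disjoint from $W$, inclusion–exclusion gives $M\mu_{W\cup V}=\sum_{A\subseteq V}\partial_A(M,W)$. If no subset of $V$ is heavy for $(M,W)$, it follows that
$$\mathrm{TV}(M\mu_{W\cup V},M\mu_W)\le\frac{(1+\tau)^r-1}2\le\frac\varepsilon{2r}.\tag{3}$$

**Lemma A.4.** *Fix disjoint $A\ne\emptyset$ and $W$, the values $\theta_W$, and a channel $M$. Over the choice of $\theta_A$, the set $A$ is heavy for $(M,W)$ with probability at most $(16r^4)^{-|A|}$.*

*Proof.* Write $k=|A|$. Draw $x$ with only $W$ planted, draw $f$ from $x$, and let $O$ be the output of $M$ on $f$. For positions $j=(j_b)_{b\in A}$, put
$$c_{o,j}(y)=\Pr[O=o\mid x_j=y].$$
Let $\Pi=\prod_{b\in A}(\mathrm{Id}-\mathbb E_{y_b})$. This is an orthogonal projection on $L^2(p^A)$. When $\theta_A=(j,y)$, the $o$-th coordinate of $\partial_A(M,W)$ equals $(\Pi c_{o,j})(y)$.

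Set $u_{o,j}=\Pi\,\mathrm{sign}(\Pi c_{o,j})$. Then $|u_{o,j}|\le2^k$, and $u_{o,j}$ has mean zero in each argument when the others are fixed. Since $\Pi$ is self-adjoint,
$$\mathbb E_y|\Pi c_{o,j}|=\mathbb E_y[c_{o,j}u_{o,j}]=\mathbb E\big[\mathbf 1\{O=o\}\,u_{o,j}(x_j)\big].$$
Define $G_o(x)=B^{-k}\sum_ju_{o,j}(x_j)$. Averaging over $j$ and summing over the $2^\sigma$ outputs gives
$$\mathbb E_{\theta_A}\|\partial_A(M,W)\|_1=\mathbb EG_O(x)\le\mathbb E\max_o|G_o(x)|\le2\max_o\|G_o\|_{L^\sigma}.$$

Collect the terms of $G_o$ according to their position in one group. Conditionally on the other groups, the $B$ resulting sums are independent and centered, so Fact 2.3 applies. Repeating this for each of the $k$ groups gives
$$\|G_o\|_{L^\sigma}^2\le B^{-2k}\sigma^k\sum_j\|u_{o,j}\|_{L^\sigma}^2\le(4\sigma/B)^k.$$
Hence $\mathbb E\|\partial_A(M,W)\|_1\le(4\sqrt{\sigma/B})^k$. Since $\sqrt\sigma/\varepsilon\le r$, we have $4\sqrt{\sigma/B}/\tau\le1/(16r^4)$. Markov's inequality completes the proof. ∎

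**The adversary.** Draw $\theta$ once. Divide the rounds into epochs whose lengths lie in $[r,2r)$. At the start of each epoch, set the *active set* $U$ to $[r]$. On each round:

1. Draw $f_t\sim\mu_U$, and then observe the learner's action $a_t$.
2. If some $b\in U$ satisfies
$$\big|\mu_{U\cap[b]}(a_t)-\mu_{U\cap[b-1]}(a_t)\big|>\varepsilon/r,\tag{4}$$
remove the smallest such $b$ from $U$.

This adversary uses only the learner's past actions. On a round without a removal, telescoping over $b$ gives
$$\mu_U(a_t)\ge\mu_\emptyset(a_t)-\varepsilon\ge v-\varepsilon.\tag{5}$$

**Lemma A.5.** *The expected number of removals in each epoch is at most $3\varepsilon r$.*

*Proof.* We compare the epoch with an auxiliary process. It starts from the same learner state, and also maintains a set $R$ of *exposed* groups, initially empty. On round $t$, in state $s$, it does the following.

1. Draw $a\sim q_t(s)$. Let $M$ be the channel that, on input $f$, outputs the learner's next state given $(t,s,a,f)$ together with a Bernoulli bit of mean $f(a)$.
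2. While there are $b\in[r]$ and a set $A\subseteq(U\cap[b])\setminus R$ that is heavy for $(M,U\cap[b]\cap R)$, take the first such pair in a fixed order and add $A$ to $R$.
3. Draw the next state from the state marginal of $M\mu_{U\cap R}$.
4. Update $U$ by the adversary's rule (4).

After step 2, inequality (3) gives, for every $b\in\{0,\dots,r\}$,
$$\mathrm{TV}\big(M\mu_{U\cap[b]},M\mu_{U\cap[b]\cap R}\big)\le\varepsilon/(2r).\tag{6}$$

This has two consequences. First, take $b=r$. For every $\theta$ and initial state, the real and auxiliary processes can be coupled so that their states, actions and active sets agree throughout the epoch, except with probability $2r\cdot\varepsilon/(2r)=\varepsilon$.

Second, if $b\notin R$, then $U\cap[b]\cap R=U\cap[b-1]\cap R$. Applying (6) to the Bernoulli bit, for $b$ and for $b-1$, shows that (4) fails. So the auxiliary process removes only exposed groups.

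It remains to show that $|R|$ reaches $m$ with probability at most $\varepsilon$. The initial state may depend on $\theta$, so we take a union bound over it. Generate all random draws of the auxiliary process from a sequence $\omega$ of fresh uniform variables, independent of $\theta$, and fix $\omega$. Stop just after the exposure that first makes $|R|\ge m$.

The *record* of a stopped run consists of its initial state and the ordered list of exposed groups. For each group, the list specifies:

- its index;
- the round and the cutoff $b$ of its exposure;
- whether it begins a new set $A$;
- the round in which it was removed, if any.

There are at most $r\cdot2r\cdot r\cdot2\cdot2r=8r^4$ choices per group. Thus at most $2^S(8r^4)^k$ records expose exactly $k$ groups.

Fix a record, with successive disjoint exposure sets $A_1,A_2,\dots$. Replay the process, taking exposures and removals from the record instead of testing for them. Step 3 uses only exposed coordinates of $\theta$. Therefore the channel and the planted set at the $i$-th exposure are determined by $\omega$, the record and $\theta_{A_1\cup\dots\cup A_{i-1}}$.

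The record can be genuine only if each $A_i$ is heavy at its point in this replay. Applying Lemma A.4 successively, this has probability at most $(16r^4)^{-k}$. A union bound over records gives
$$\Pr[\,|R|\text{ reaches }m\,]\le2^S\sum_{k\ge m}2^{-k}=2^{S+1-m}\le\varepsilon.$$

There are never more than $r$ removals in an epoch. Their expected number in the real process is therefore at most $m+2\varepsilon r\le3\varepsilon r$. ∎

**The regret.** Each epoch has at least $r$ rounds. By (5) and Lemma A.5, the learner's expected total loss is at least $(v-4\varepsilon)T$.

We compare it with the planted actions. Fix $b$ and $\theta_b$, and consider the channel that outputs a Bernoulli bit of mean $f(h_b)$, padded to $\sigma$ bits. By Lemma A.4, the probability that some subset of $[r]\setminus\{b\}$ is heavy for this channel and $W=\{b\}$ is at most
$$\Big(1+\frac1{16r^4}\Big)^r-1\le\frac\varepsilon2.$$
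If no subset is heavy, (3) gives $\mu_U(h_b)\le\mu_{\{b\}}(h_b)+\varepsilon/2$ simultaneously for all $U\ni b$.

On each round the expected fraction of inactive groups is at most $3\varepsilon$, by Lemma A.5. Hence
$$\frac1r\sum_b\mathbb Ef_t(h_b)\le\frac1r\sum_b\mathbb E\mu_{\{b\}}(h_b)+4\varepsilon=\frac1K\sum_i\mathbb Ef(x_i)+4\varepsilon<v-5\varepsilon.$$
The best action in hindsight is at least as good as the average planted action. Thus $\mathrm{regret}_T>\varepsilon T$, a contradiction. ∎

### A.6. Proof of Theorem 3.8

*Upper bound.* The players run one block of Algorithm 1, with parameter $\varepsilon/3$, on the constant loss $\bar f=\frac1k\sum_jf_j$. In each iteration every player posts a certificate for its own loss, and the update uses the average of the $k$ certificate functions. This average has mean zero and range at most one, and it satisfies (1) for $\bar f$.

By (2), the average $\bar q$ of the strategies satisfies $\bar f(\bar q)\le\min_h\bar f(h)+2\varepsilon/3$. Each player finally posts $f_j(\bar q)$ to accuracy $\varepsilon/3$. The total communication is $O(K_{\varepsilon/3}\log^3N/\varepsilon^4)$.

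*Lower bound.* Assume $K=K_{5\varepsilon}-1\ge1$, and take $(x,f)$ from Lemma A.1 with $\alpha=5\varepsilon$. Define $\theta=(i,x_i)$ and $h(\theta)$ as in Section A.3, and $\bar\mu,\mu_\theta,\mu'_\theta$ as in Lemma A.3.

If all players draw independently from $\bar\mu$, Fact 2.2 shows that the expected optimum is at least $v-\varepsilon$. The expected output is then at least $v-2\varepsilon$. If they draw from $\mu'_\theta$, the expected output, averaged over $\theta$, is at most $\mathbb Ef(h(\theta))+2\varepsilon<v-3\varepsilon$. The two expectations differ by more than $\varepsilon$.

Fix the public randomness. Let $P_0$ and $P_\theta$ be the transcript laws in these two experiments. Let $P^j_\theta$ be the law when player $j$ draws from $\mu_\theta$ and all others draw from $\bar\mu$. The probability of a transcript is a product with one factor for each player's input. Hence, on the support of $P_0$,
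$$\frac{P_\theta}{P_0}=\prod_{j=1}^k\Big(\varepsilon+(1-\varepsilon)\frac{P^j_\theta}{P_0}\Big).$$
Taking logarithms and using Lemma A.2 and Fact 2.1, we obtain
$$\mathrm{KL}(P_0\|P_\theta)\le\Lambda\sum_j\mathrm{KL}(P^j_\theta\|P_0).$$

Generate the first experiment by giving player $j$ an independent copy $(x^{(j)},f_j)$ of $(x,f)$, and let $O$ be the transcript. Fact 2.1 gives
$$\sum_j\mathbb E_\theta\mathrm{KL}(P^j_\theta\|P_0)=\frac1K\sum_{j,i}I(x_i^{(j)};O)\le\frac{C(\varepsilon)}K.$$
So $\mathbb E_\theta\mathrm{TV}(P_0,P_\theta)\le\sqrt{\Lambda C(\varepsilon)/(2K)}$ for every value of the public randomness. This bound must exceed $\varepsilon$, which proves the claim. ∎

### A.7. Proof of Theorem 3.10

We use the probes of the given learner, as in Section A.2. Put $\lambda=\Lambda n/(4\varepsilon)$. By the arithmetic–geometric mean inequality, Lemma A.3 with $\theta=h$ shows that every joint law of $(h,f)$ satisfies
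$$\min_a\mathbb Ef(a)-\mathbb Ef(h)\le3\varepsilon+\lambda D_*.\tag{7}$$

**Lemma A.6.** *For every fully supported $w\in\Delta(\mathcal H)$ there are a strategy $q$, a distribution $\kappa$ over probes, and fully supported distributions $w_{u,o}\in\Delta(\mathcal H)$ such that, for all $h$ and $f$,*
$$f(q)-f(h)\le4\varepsilon+2\lambda\Big(1-\mathbb E\sqrt{w(h)/w_{u,o}(h)}\Big).\tag{8}$$
*Here $u\sim\kappa$, and $o$ is the answer of $u$ on $f$.*

*Proof.* For a choice $\xi=(q,\kappa,(w_{u,o}))$, let
$$\Psi_\xi(h,f)=f(q)-f(h)-2\lambda\Big(1-\mathbb E\sqrt{w(h)/w_{u,o}(h)}\Big).$$

The set of vectors in $\mathbb R^{\mathcal H\times\mathcal F}$ that dominate some $\Psi_\xi$ coordinatewise is convex. Indeed, to mix two choices with weights $\alpha$ and $1-\alpha$, mix their strategies and their probe distributions. For each probe $u$, mix their updates with weights proportional to $\alpha\kappa(u)$ and $(1-\alpha)\kappa'(u)$. Since $z\mapsto z^{-1/2}$ is convex, the resulting vector is at most the mixture of the two original vectors.

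If the lemma fails, this convex set misses the open orthant of vectors whose coordinates are all below $4\varepsilon$. Separation gives a law $\nu$ of $(h,f)$ with $\mathbb E_\nu\Psi_\xi\ge4\varepsilon$ for every $\xi$. We construct a choice that contradicts this.

Let $q$ be a best action for the marginal law of $f$. Let $\kappa$ be concentrated on a probe $u$ attaining $D_*$. Write $P(o)$ and $P(o\mid h)$ for the laws of its answer under $\nu$. Put $\rho_h(o)=P(o\mid h)/P(o)$, with $\rho_h(o)=1$ if $h$ or $o$ has probability zero. For $\gamma>0$, set
$$w_{u,o}(h)=\frac{w(h)(\rho_h(o)+\gamma)}{\Gamma(o)},$$
where $\Gamma(o)$ is the normalizing constant. Then $\mathbb E_{o\sim P}\Gamma(o)=1+\gamma$.

Let $A(o)=\mathbb E_h\sqrt{\rho_h(o)}$, with $h$ drawn from its marginal under $\nu$. We have $A(o)\le1$ and $\mathbb E_{o\sim P}A(o)=1-D_*$. By Cauchy–Schwarz,
$$\mathbb E_{h,o}\sqrt{\frac{w(h)}{w_{u,o}(h)}}\le\mathbb E_{o\sim P}\big[\sqrt{\Gamma(o)}\,A(o)\big]\le\sqrt{(1+\gamma)(1-D_*)}\le1+\frac{\gamma-D_*}2.$$
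With (7), this gives $\mathbb E_\nu\Psi_\xi\le3\varepsilon+\lambda\gamma$, which is below $4\varepsilon$ for small $\gamma$. ∎

Fix one such choice for each $w$. The new learner works in blocks of length $L_0=\lceil2\Lambda n\ln N/\varepsilon^2\rceil\ge 8\lambda\ln N/\varepsilon$, and starts each block with $w$ uniform. On each round it plays $q$, draws $u\sim\kappa$, and computes the answer $o$ on $f_t$. It stores $(u,o)$ and replaces $w$ by $w_{u,o}$. The stored list determines $w$, so $L_0(2S+\lceil\log n\rceil)$ bits suffice.

Consider a block of length $L'\le L_0$, with weights $w_t$ and strategies $q_t$. Let $R_t(h)=\sum_{i\le t}[f_i(q_i)-f_i(h)]$. By (8) and $1-z\le e^{-z}$, the process
$$\exp\Big(\frac{R_t(h)-4\varepsilon t}{2\lambda}\Big)\sqrt{\frac{w_1(h)}{w_{t+1}(h)}}$$
is a supermartingale starting at one. This holds against a state-aware adversary, because the probe and its answer are drawn after $f_t$ is fixed.

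The square root is at least $N^{-1/2}$. Summing over $h$ and applying Jensen's inequality gives
$$\mathbb E\max_hR_{L'}(h)\le4\varepsilon L'+3\lambda\ln N.$$
For $T\ge L_0$ there are at most $2T/L_0$ blocks. The total regret is therefore at most $5\varepsilon T$. ∎

### A.8. Proof of Theorem 3.11

Let $\mathcal H=[m]\times\{0,1\}^d$. For each $y\in(\{0,1\}^d\cup\{\bot\})^m$, the class contains the loss
$$f_y(i,z)=\mathbf 1\{y_i\ne z\}.$$
We call one minus the loss the *gain*.

*Random order.* It suffices to attain average regret $O(\varepsilon)$ and rescale $\varepsilon$. Put
$$n_1=\Big\lceil\frac{\ln(1/\varepsilon)}\varepsilon\Big\rceil,\qquad n_2=\Big\lceil\frac{\ln(2mn_1/\varepsilon^2)}{\varepsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{\lceil m/d\rceil(n_1+n_2)+n_2}\varepsilon\Big\rceil.$$

The learner stores a random binary Toeplitz matrix that hashes $\{0,1\}^d$ to $c=\lceil\log(mn^2/\varepsilon)\rceil$ bits. This takes $d+c-1$ bits, and any two distinct strings collide with probability $2^{-c}$. With probability at least $1-\varepsilon$, no two distinct strings occurring at the same index in the $n$ losses collide.

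The learner processes the indices in batches of at most $d$. For each batch it does the following.

1. It reads $n_1$ losses and stores the hashes of their entries in the batch, ignoring $\bot$. These are the candidates.
2. It estimates each candidate's frequency on the next $n_2$ losses.
3. It retains only the best candidate seen so far, with its estimate.

It then reads $n_2$ further losses to find the full string behind the winning hash, and plays that action for the remaining rounds. Before then, or if the search fails, it plays arbitrarily. The memory is $O_\varepsilon(d\log m)$, and exploration takes at most $\varepsilon n$ rounds.

Let $\gamma_*$ be the best action's frequency among all $n$ losses. If $\gamma_*<5\varepsilon$, every learner has regret at most $5\varepsilon n$. Otherwise, each of the following events has probability at least $1-\varepsilon$.

- The best action appears among the candidates.
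- Every candidate's frequency in its test sample is within $2\varepsilon$ of its overall frequency. Conditioning on the batch's $n_1$ losses changes frequencies by at most $n_1/n\le\varepsilon$. The further deviation exceeds $\varepsilon$ with probability at most $2e^{-2n_2\varepsilon^2}$ (Hoeffding, 1963, sampling without replacement), and there are at most $mn_1$ candidates.
- Every action of frequency at least $\varepsilon$ appears in the final search. There are at most $m/\varepsilon$ such actions, and each is missed with probability at most $e^{-\varepsilon n_2}$.

When these events hold and there are no hash collisions, the learner recovers an action of frequency at least $\gamma_*-4\varepsilon$. Its expected regret is therefore $O(\varepsilon n)$.

*State-aware adversary.* Draw $z_1,\dots,z_m$ independently and uniformly from $\{0,1\}^d$. On each round, given the learner's strategy $q$, set $y_i=\bot$ for the $m/4$ indices with the largest $q(i,z_i)$. Set $y_i=z_i$ for the others. Averaging over $i$ shows that some fixed action gains at least $3T/4$.

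Each remaining index has $q(i,z_i)\le4/m$. Indices with $q(i,z_i)<1/(4m)$ contribute at most $1/4$ to the learner's gain. So a gain of at least $1/2$ requires at least $k=\lceil m/16\rceil$ indices with $q(i,z_i)\ge1/(4m)$.

A fixed $q$ gives mass at least $1/(4m)$ to at most $4m$ actions. By independence of the $z_i$, the probability of having $k$ such indices is at most
$$\frac{(4m2^{-d})^k}{k!}\le(64e\,2^{-d})^k\le2^{-(d-8)m/16}.$$
On a given round the learner has at most $2^{md/32}$ possible strategies. Since $m\ge d\ge32$, a union bound shows that some strategy among them gains at least $1/2$ with probability at most $2^{-m/2}\le1/16$.

The learner's expected gain per round is thus at most $9/16$, and its regret is at least $3T/16$. ∎
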